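# A Logarithmic Limit on Covariate Balance in Treatment Effect Estimation with Limited Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample bounds for experiments on $m$ out of $n$ units contain a residual term of order $1/m$ and a ridge term of order $1/m^2$. In the bound of Zhang et al. (2025), their coefficients are $1/\phi$ and $1/(1-\phi)$, with $0<\phi<1$. We study how far an unbiased procedure with expected sample size at most $m$ can lower these coefficients, when the bound must hold in every covariate dimension. Suppose that $m\to\infty$ and $m/n\to0$. We construct a design whose ridge coefficient is $O(1/\log(n/m))$ and whose residual coefficient tends to one. No procedure with bounded remaining coefficients improves this order, even if it is adaptive or biased. Our design doubles the coefficient of the treatment-effect term, and the factor two is necessary for every unbiased procedure whose ridge coefficient vanishes. Balance costs no robustness exactly when the ridge coefficient is at least one, and the cost grows quadratically below that threshold. For finite samples and $\phi\ge m/n$, the best replacement for $1/\phi$ is exactly $1/(1-(1-\phi)m/n)$.

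## 1. Introduction

An experimenter with a limited budget decides both whom to enroll and whom to treat. When the pool of candidates is much larger than the budget, the first decision offers considerable freedom. It is natural to ask how much accuracy this freedom can buy.

Zhang et al. (2025), following Ghadiri et al. (2023), proceed in two stages. An actively chosen pilot learns a regression adjustment for the individual effects. A uniform sample of $m$ further units is then assigned by the Gram–Schmidt Walk (GSW) of Harshaw et al. (2024). The second stage contributes to their Theorem 4.5 the term

$$
\min_\beta\left[\frac1\phi\,\frac{\|\mu-X\beta\|^2}{mn}+\frac1{1-\phi}\,\frac{\zeta^2\|\beta\|^2}{m^2}\right].\tag{1}
$$

Here $\mu$ is the sum of the two potential-outcome vectors and $\zeta$ is the largest covariate norm. Neither coefficient depends on the dimension. Both exceed one, and either approaches one only if the other diverges. Zhang et al. name this trade-off as a direction for future work. This leads to our central question: *which coefficients are possible when enrollment and assignment are designed together?*

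We answer it for unbiased procedures, expected sample budgets, and coefficients valid in every dimension. Our contributions are the following.

- **A logarithmic improvement, and its limit.** As $m/n\to0$, an explicit random walk replaces the two coefficients in (1) by $1+o(1)$ and $O(1/\log(n/m))$. A lower bound for large $m$ matches this order.
- **The cost of that improvement.** The walk doubles the coefficient of the treatment-effect term, which is unavoidable when the ridge coefficient vanishes. As $m\to\infty$ and $m/n\to0$, the least loss of robustness at ridge coefficient $B$ is zero for $B\ge1$ and of order $(1-B)^2$ for $B<1$.
- **An exact finite-sample frontier.** For $\phi\ge m/n$, with the ridge coefficient unchanged, $1/\phi$ can be replaced by $1/(1-(1-\phi)m/n)$ and by nothing smaller.

Section 2 reviews earlier work and Section 3 fixes the framework. Section 4 gives the designs, Section 5 the lower bounds, and Section 6 the resulting trade-off. Section 7 states what remains open. The proofs are in the appendices.

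## 2. Literature review

**Balance and robustness.** Harshaw et al. (2024) obtained (1) for $m=n$, using the walk of Bansal et al. (2018). Rao and Zhang (2025) treat unequal assignment probabilities. In both works every unit is enrolled.

**Experiments with limited samples.** Addanki et al. (2022) halve the population repeatedly by GSW. Under a linear model with Gaussian noise of variance $\sigma^2$, their error is, with constant probability,

$$O\Big(\sqrt{\log\log(n/m)}\,\big(\sigma/\sqrt m+(\|\beta^0\|+\|\beta^1\|)/m\big)\Big).$$

Ghadiri et al. (2023) and Zhang et al. (2025) allow arbitrary outcomes and obtain (1). In none of these bounds does the ridge coefficient improve as the pool grows. Sudijono et al. (2026) solve a minimax problem for sampled experiments without covariates.

**Vector balancing.** The idea of balancing vectors by a walk with steps in $\{0,\pm1\}$ that preserves a Gaussian law is due to Liu, Sah and Sawhney (2022). They aim to make zero steps rare. We use a different, reversible kernel in which most steps are zero, and we control both the enrollment probabilities and their covariance. Our use of time reversal follows the forward–backward method of Lyons and Zheng (1988).

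**Balanced sampling.** Updating inclusion probabilities by a martingale goes back to Deville and Tillé (2004) and Bondesson and Thorburn (2008). Ercan (2026) obtains balanced signings and sampling laws with exact marginals. Lemma 4.3 belongs to this family, and we use it as a tool. Its update direction is the ridge direction familiar from GSW.

**Lower bounds.** Our argument for unbiased estimators adapts that of Godambe and Joshi (1965). The logarithmic lower bound uses restricted isometries (Baraniuk et al., 2008).

## 3. Framework and notation

Unit $i\in[n]$ has a known covariate vector $x_i\in\mathbb R^d$, the $i$-th row of $X$. We rescale so that $\|x_i\|\le1$. The arms are $a=+1$ (treatment) and $a=-1$ (control). Put

$$\mu_i=Y_i(+1)+Y_i(-1),\qquad t_i=Y_i(+1)-Y_i(-1),\qquad \tau=\frac1n\sum_i t_i .$$

Thus $2Y_i(a)=\mu_i+at_i$. The budget is a real number $m$ with $1\le m<n$, and $f=m/n$ is the sampling fraction. Norms are Euclidean and logarithms are natural.

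**Assumption 3.1.** (Fixed outcomes, no interference) The potential outcomes are arbitrary fixed real numbers. Enrolling unit $i$ in arm $a$ reveals $Y_i(a)$.

**Definition 3.2.** (Procedure) A procedure with budget $m$ enrolls distinct units, each in one arm, and returns an estimate $\hat\tau$. Its choices may depend on $X$, on a random seed, and on earlier observations. For all potential outcomes, it enrolls at most $m$ units in expectation. It is *unbiased* if $\mathbb E\hat\tau=\tau$ for all potential outcomes.

**Definition 3.3.** (Attainable coefficients) A quadruple $(A_\mu,B_\mu,A_t,B_t)$ of positive numbers is *attainable* at $(m,n)$ if, for every $d$ and $X$, some unbiased procedure with budget $m$ satisfies

$$
\mathbb E(\hat\tau-\tau)^2\le
\min_\beta\left[A_\mu\frac{\|\mu-X\beta\|^2}{mn}+B_\mu\frac{\|\beta\|^2}{m^2}\right]
+\min_{\beta'}\left[A_t\frac{\|t-X\beta'\|^2}{mn}+B_t\frac{\|\beta'\|^2}{m^2}\right]\tag{2}
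$$

for all potential outcomes. We also allow $B_t=\infty$, which means that $\beta'=0$.

The coefficients $A_\mu,A_t$ measure robustness, and $B_\mu,B_t$ measure imbalance. The term (1) has $A_\mu=1/\phi$ and $B_\mu=1/(1-\phi)$.

A regression adjustment can be added to any such guarantee. Let $\hat t$ be a vector of predicted effects fixed in advance, for example by a pilot on other units. Run the procedure on $Y_i(a)-a\hat t_i/2$ and add the mean of $\hat t$ to the result. Then (2) holds with $t-\hat t$ in place of $t$.

## 4. Method

We give two designs. The first makes the ridge coefficient small. The second keeps both robustness coefficients close to one.

| Design | $A_\mu$ | $B_\mu$ | $A_t$ |
|---|---|---|---|
| Uniform sample, then GSW | $1/\phi$ | $1/(1-\phi)$ | $1$ |
| Theorem 4.2, as $f\to0$ | $1+o(1)$ | $(8+o(1))/\log(n/m)$ | $2+o(1)$ |
| Theorem 4.4(a), for $\phi\ge f$ | $1/(1-(1-\phi)f)$ | $1/(1-\phi)$ | at most $1$ |

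*Table 1.* Coefficients in (2), with $B_t=\infty$. The first design has fixed sample size, so its bound also allows $t$ to be centered.

### 4.1. A sparse reversible walk

Assume $f\le1/16$. Append the coordinate $\sqrt{1-\|x_i\|^2}$ to each $x_i$, so that all covariates are unit vectors in $\mathbb R^{d+1}$. Set

$$N=\lceil\sqrt{mn}\,\rceil,\qquad q=\frac mN,\qquad \sigma^2=\frac1{\log(1/(4f))},\qquad \theta=\Big(1-\frac1n\Big)^{N-1}.$$

---
**Algorithm 1** Sparse reversible walk

1. Draw $w_0\sim\mathcal N(0,\sigma^2I_{d+1})$ and independent uniform indices $i_1,\dots,i_N\in[n]$.
2. For $\ell=1,\dots,N$, put $u=x_{i_\ell}^\top w_{\ell-1}$ and choose one of the following moves.
   - *Forward move:* with probability $q/2$, set $z_\ell=-\operatorname{sgn}u$.
   - *Backward move:* for each $s\in\{\pm1\}$ with $su>-1$, with probability $\frac q2\exp\!\big(-\frac{1+2su}{2\sigma^2}\big)$, set $z_\ell=s$.
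   - Otherwise set $z_\ell=0$.

   Update $w_\ell=w_{\ell-1}+z_\ell x_{i_\ell}$.
3. Put $Z_i=\sum_{\ell:\,i_\ell=i}z_\ell$ and enroll the units with $Z_i\ne0$. If $i$ was drawn exactly once, its arm is $a_i=Z_i$. If it was drawn more than once, $a_i$ is an independent fair sign.

**Output:** $\hat\tau=\dfrac2{\theta m}\sum_{i:\,Z_i\neq0}Z_iY_i(a_i)$.

---

A forward move is triggered by a coin that ignores the state. A backward move is a forward move seen in reversed time. Let $F_\ell$ and $G_\ell$ indicate the two kinds of move, so that $|z_\ell|=F_\ell+G_\ell$.

**Lemma 4.1** (Time reversal). *The move probabilities in Algorithm 1 sum to at most $1/2$. Conditionally on the indices:*

1. *Every $w_\ell$ has law $\mathcal N(0,\sigma^2I)$, and $(w_{\ell-1},w_\ell,z_\ell,F_\ell,G_\ell)$ has the same law as $(w_\ell,w_{\ell-1},-z_\ell,G_\ell,F_\ell)$.*
2. *Each of the sequences $(F_\ell)$ and $(G_\ell)$ consists of independent Bernoulli$(q/2)$ variables.*

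The proof is in Appendix A. The imbalance $\sum_iZ_ix_i$ equals $w_N-w_0$, so it has size $O(\sigma)$ in every direction. Meanwhile the moves split into two Bernoulli samples, whose dependence on each other can cost at most a factor two in variance.

**Theorem 4.2** (Logarithmic upper bound). *If $f\le1/16$, Algorithm 1 is unbiased, has budget $m$, and satisfies (2) with $B_t=\infty$ and*

$$A_\mu=\frac1{(1-\sqrt f)^2},\qquad B_\mu=\frac{8}{(1-\sqrt f)^2\log(1/(4f))},\qquad A_t=\frac{2+3\sqrt f}{(1-\sqrt f)^2}.$$

The proof is in Appendix B.

### 4.2. Assigning before sampling

The second design gives every unit a provisional arm and only then selects the sample. Both stages use the following lemma, proved in Appendix C.

**Lemma 4.3** (Rounding). *Let $u_1,\dots,u_n$ be vectors and $p\in[0,1]^n$. In either case below there is a random $S\in\{0,1\}^n$ with $\mathbb ES=p$ such that, for all $y\in\mathbb R^n$,*

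$$\operatorname{Var}(y^\top S)\le\lambda\,\min_b\Big[\sum_iv(p_i)(y_i-u_i^\top b)^2+\|b\|^2\Big].$$

*(a) All $\|u_i\|^2\le\gamma\le1$, with $v(p)=\dfrac{p(1-p)}{1-\gamma p(1-p)}$ and $\lambda=1$.*

*(b) All $\|u_i\|^2\le1+\eta$, where $0<\eta\le1/100$, with $v(p)=\min(p,1-p)$ and $\lambda=(1+19\eta^2)^2$.*

---
**Algorithm 2** Assign, then sample

**Parameters:** $0<\psi\le1/4$, $\gamma_1>0$, $\gamma_2\ge0$.

1. Apply Lemma 4.3(a) with $p_i=1/2$, $u_i=2\sqrt\psi\,x_i$ and $\gamma=4\psi$. Call the result $S'$, and set $a_i=2S'_i-1$.
2. Given $a$, apply Lemma 4.3 with $p_i=f$ and $u_i=(\sqrt{\gamma_1}\,a_ix_i,\ \sqrt{\gamma_2}\,x_i)$. Enroll each unit with $S_i=1$ in arm $a_i$.

**Output:** $\hat\tau=\dfrac2m\sum_iS_ia_iY_i(a_i)$.

---

**Theorem 4.4** (Upper bound with little loss of robustness). *With suitable parameters, Algorithm 2 attains the following coefficients.*

*(a) If $\frac1{(1-f)B_\mu}+\frac1{B_t}\le1$, it attains $(A_\mu,B_\mu,A_t,B_t)$ with*

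$$A_\mu=\Big(1-\frac f{B_\mu}-\frac{f(1-f)}{B_t}\Big)^{-1},\qquad A_t=(1-f)A_\mu\le1 .$$

*(b) If $f\le1/2$, $0<\eta\le1/100$ and $\lambda=(1+19\eta^2)^2$, it attains*

$$\Big(\lambda+\frac{4f}3,\ \ \frac\lambda{1+\eta}+4f^2,\ \ \lambda,\ \ \infty\Big).$$

The proof is in Appendix D.

## 5. Additional discussion: lower bound

We now show how little room these designs leave. The next theorem covers outcome-adaptive enrollment and nonlinear estimators.

**Theorem 5.1** (Lower bound). *Let $(A_\mu,B_\mu,A_t,B_t)$ be attainable at $(m,n)$.*

*(i) We have $\dfrac1{A_\mu}+\dfrac f{B_\mu}\le1$.*

*(ii) For every integer $1\le k\le n$, with $s=kf$,*

$$\Big(\frac1{A_\mu}+\frac s{B_\mu}\Big)^{-1}+\Big(\frac1{A_t}+\frac s{B_t}\Big)^{-1}\ \ge\ 2-s-\frac{2s}m .$$

*(iii) If $m\ge2A_t$, then $B_\mu\ge c/\log(en/m)$ for an absolute constant $c>0$. This part also holds for biased procedures.*

The proof is in Appendix E. Part (ii) uses strata so rare that each receives about $s$ enrolled units on average. To balance such a stratum, a design must enroll its members in treated–control pairs, which halves the number of strata it visits. Part (iii) uses covariates for which no short signed sum is close to zero.

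*Remark 5.2.* The hard instances relevant below have dimension at least of order $m$. High dimension is unnecessary for procedures that enroll each unit with probability at most $f$. For these, (ii) already holds with $d=1$, and (iii) with $d=O((1+A_t)\log(en/m))$.

## 6. Additional discussion: the resulting trade-off

We first record two finite-sample consequences.

**Corollary 6.1.**

*(a) Let $f\le1/16$, $A\ge5$ and $m\ge2A$. The infimum of the $B$ for which $(A,B,A,\infty)$ is attainable lies between $c/\log(en/m)$ and $29/\log(n/m)$.*

*(b) Let $f\le\phi<1$ and $B_\mu=1/(1-\phi)$. The smallest attainable $A_\mu$ is exactly $1/(1-(1-\phi)f)$, and it is attained with $A_t\le1$.*

For example, with $\phi=1/2$ and $f=0.01$, part (b) lowers the residual coefficient in (1) from $2$ to about $1.005$.

Now fix any sequence with $m\to\infty$ and $f\to0$. Call a quadruple *attainable in the limit* if it is a limit of quadruples attainable along this sequence. For $B\ge0$, let $A^*(B)$ be the infimum of the $A$ for which $(A,B,A,\infty)$ is attainable in the limit.

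**Corollary 6.2.**

*(a) We have $A^*(B)=1$ for $B\ge1$. For $0\le B<1$,*

$$1-\sqrt B+\sqrt{(1-\sqrt B)^2+B}\ \le\ A^*(B)\ \le\ 2-B$$

*and*

$$\tfrac18(1-B)^2\ \le\ A^*(B)-1\ \le\ 200\,(1-B)^2 .$$

*In particular $A^*(0)=2$. Moreover, every limit with $B_\mu=0$ has $A_t\ge2$, whatever the values of $A_\mu$ and $B_t$.*

*(b) For $0<B_\mu<\infty$ and $0<B_t\le\infty$, the quadruple $(1,B_\mu,1,B_t)$ is attainable in the limit if and only if $1/B_\mu+1/B_t\le1$.*

Both corollaries are proved in Appendix F. By the last statement, a design that gives up no robustness has one unit of balance to divide between the outcome levels $\mu$ and the effects $t$.

## 7. Conclusion and Discussion

Joint design of enrollment and assignment changes the trade-off in (1). At a vanishing sampling fraction, the ridge coefficient can be lowered to one at no asymptotic cost. It can be lowered further to order $1/\log(n/m)$, at the cost of doubling the effect term, and no smaller order is possible uniformly in the dimension.

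We have not determined the constant in front of $1/\log(n/m)$, or the exact value of $A^*(B)$ for $0<B<1$. Our designs meet the budget in expectation, and the frontier under a hard cap remains open. Finally, our lower bounds do not exclude further gains from unequal-probability sampling when $d$ is much smaller than $m$.

# Supplementary Material

## A. The proof of Lemma 4.1

We have $q\le\sqrt f\le1/4$ and $e^{1/(2\sigma^2)}=1/(2\sqrt f)$. The backward move with $s=\operatorname{sgn}u$ has probability at most $q/2$. The other requires $su>-1$, so it has probability at most $\frac q2e^{1/(2\sigma^2)}\le1/4$. Including the forward move, the total is at most $q+1/4\le1/2$.

Suppose that $w_{\ell-1}\sim\mathcal N(0,\sigma^2I)$. Its component orthogonal to $x_{i_\ell}$ is independent of $u$ and does not change. It therefore suffices to study the pair $(u,u')$, where $u'=u+z_\ell$.

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$, and put $\iota(u)=u-\operatorname{sgn}u$. Forward moves place mass $\frac q2\varphi(u)\,du$ on the pairs $(u,\iota(u))$. Backward moves with step $s$ place mass

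$$\frac q2\,\varphi(u)\,e^{-(1+2su)/(2\sigma^2)}\,\mathbf 1[su>-1]\,du=\frac q2\,\varphi(u')\,\mathbf 1[su'>0]\,du'$$

on the pairs $(u'-s,u')$. Summed over $s$, this is mass $\frac q2\varphi(u')\,du'$ on the pairs $(\iota(u'),u')$.

The forward and backward measures are thus transposes of each other, and the remaining mass lies on the diagonal. This proves the symmetry in statement 1. Stationarity follows by induction on $\ell$.

Given the past, a forward move always has probability $q/2$. Hence $(F_\ell)$ is an independent Bernoulli sequence. By statement 1 and the Markov property, the reversed path has the law of the same walk run on the reversed index sequence, with $F$ and $G$ exchanged. So $(G_\ell)$ is also an independent Bernoulli sequence. ∎

## B. The proof of Theorem 4.2

The expected number of enrolled units is at most $\sum_\ell\mathbb E|z_\ell|=Nq=m$. We will use

$$N\ge4,\qquad \frac{N-1}n\le\sqrt f,\qquad \theta\ge1-\sqrt f .$$

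Let $c_i$ be the number of times that $i$ is drawn, and put $U_\ell=t_{i_\ell}\mathbf 1[c_{i_\ell}=1]$. Since $2Y_i(a)=\mu_i+at_i$, we have $\theta m\hat\tau=T_1+T_2+T_3$, where

$$T_1=\sum_\ell z_\ell\mu_{i_\ell},\qquad T_2=\sum_\ell(F_\ell+G_\ell)U_\ell,\qquad T_3=\sum_{i:\,c_i\ge2}a_iZ_it_i .$$

**The unbiasedness.** The law of the walk is invariant under $(w,z)\mapsto(-w,-z)$. This map negates $T_1$ and fixes $T_2$. Also, $T_3$ has mean zero given the walk. Hence the three terms are uncorrelated and $\mathbb ET_1=\mathbb ET_3=0$. Finally $\mathbb EU_\ell=\theta\tau$, so Lemma 4.1 gives $\mathbb ET_2=Nq\theta\tau=\theta m\tau$.

**The term $T_1$.** Fix $\beta$ and put $r=\mu-X\beta$. Extend $\beta$ by a zero coordinate, and let $g(w)=\beta^\top w$ and $j_\ell=z_\ell r_{i_\ell}$. Then

$$T_1=\sum_\ell j_\ell+g(w_N)-g(w_0).$$

With the indices averaged out, $(w_\ell)$ is a stationary reversible Markov chain. Let $K$ be its transition operator on $L^2(\mathcal N(0,\sigma^2I))$. The chain stays put with probability at least $1/2$, so $2K-I$ is also a reversible Markov operator. Thus $0\preceq K\preceq I$. Put $D=\sum_{l=0}^{N-1}K^l$, so that $0\preceq D\preceq NI$.

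Let $h(w)=\mathbb E[j_\ell\mid w_{\ell-1}=w]$. Lemma 4.1 gives $\mathbb E[j_\ell\mid w_\ell=w]=-h(w)$ and $\mathbb Ej_\ell^2=q\|r\|^2/n$. By the Markov property, for $\ell<\ell'$,

$$\mathbb E[j_\ell j_{\ell'}]=-\langle h,K^{\ell'-\ell-1}h\rangle .$$

Therefore

$$\mathbb E\Big(\sum_\ell j_\ell\Big)^2=f\|r\|^2-2\sum_{l=0}^{N-1}(N-1-l)\langle h,K^lh\rangle\ \le\ f\|r\|^2-(N-1)\langle h,Dh\rangle .$$

The last step is Chebyshev's sum inequality, since both $N-1-l$ and $\langle h,K^lh\rangle$ are nonincreasing in $l$.

In the same way,

$$\mathbb E[j_\ell\, g(w_N)]=-\langle h,K^{N-\ell}g\rangle,\qquad \mathbb E[j_\ell\, g(w_0)]=\langle h,K^{\ell-1}g\rangle .$$

Moreover $\mathbb E(g(w_N)-g(w_0))^2=2\langle g,(I-K^N)g\rangle\le2\langle g,g\rangle$, and $\langle g,g\rangle=\sigma^2\|\beta\|^2$. Adding these contributions and completing the square,

$$
\begin{aligned}
\mathbb ET_1^2&\le f\|r\|^2-(N-1)\langle h,Dh\rangle-4\langle h,Dg\rangle+2\langle g,g\rangle\\
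&\le f\|r\|^2+\frac4{N-1}\langle g,Dg\rangle+2\langle g,g\rangle\\
&\le f\|r\|^2+8\sigma^2\|\beta\|^2 .
\end{aligned}\tag{3}
$$

**The term $T_2$.** We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $H$ is a function of independent variables and $H^{(\ell)}$ does not depend on the $\ell$-th, then $\operatorname{Var}H\le\sum_\ell\mathbb E(H-H^{(\ell)})^2$.

Take $H=\sum_\ell U_\ell=\sum_it_i\mathbf 1[c_i=1]$. Deleting the $\ell$-th draw changes $H$ by at most $|t_{i_\ell}|$, so $\operatorname{Var}H\le N\|t\|^2/n$. Conditioning on the indices and using Lemma 4.1,

$$\operatorname{Var}\Big(\sum_\ell F_\ell U_\ell\Big)=\frac q2\Big(1-\frac q2\Big)\sum_\ell\mathbb EU_\ell^2+\frac{q^2}4\operatorname{Var}H\ \le\ \frac f2\|t\|^2 .$$

The same bound holds with $G$ in place of $F$. Hence

$$\operatorname{Var}T_2\le2f\|t\|^2.\tag{4}$$

**The term $T_3$.** Given the indices, $|Z_i|$ is at most a sum of two Binomial$(c_i,q/2)$ variables. When $c_i\ge2$, its conditional second moment is therefore at most

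$$2qc_i+q^2c_i(c_i-1)\le3q\,c_i(c_i-1).$$

Since $\mathbb E[c_i(c_i-1)]=N(N-1)/n^2$,

$$\mathbb ET_3^2=\sum_it_i^2\,\mathbb E\big[Z_i^2\mathbf 1[c_i\ge2]\big]\le3f^{3/2}\|t\|^2.\tag{5}$$

Add (3)–(5), divide by $\theta^2m^2$, and minimize over $\beta$. As $f/m^2=1/(mn)$, this is (2) with the stated coefficients. ∎

## C. The proof of Lemma 4.3

In both cases $v$ is concave on $[0,1]$. This is clear in (b). In (a), with $\omega=p(1-p)$,

$$v''(p)=-\frac{2(1-\gamma+3\gamma\omega)}{(1-\gamma\omega)^3}\le0 .$$

Write $v_i=v(p_i)$. Let $\Phi(p)$ be the minimum in the lemma, $b$ its minimizer, and $e_j=y_j-u_j^\top b$. Let $\Phi_i(p)$ and $b_i$ be the minimum and minimizer when unit $i$ is omitted. As a minimum of concave functions, $\Phi_i$ is concave in $p$. Put

$$M=I+\sum_jv_ju_ju_j^\top,\qquad M_i=M-v_iu_iu_i^\top,\qquad R_{ij}=u_j^\top M_i^{-1}u_i .$$

The normal equations give $b-b_i=v_ie_iM_i^{-1}u_i$. Consequently,

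$$y_j-u_j^\top b_i=e_j+v_iR_{ij}e_i,\qquad \Delta_i:=\Phi(p)-\Phi_i(p)=v_ie_i^2(1+v_iR_{ii}).\tag{6}$$

**One step.** Choose $i$ uniformly and draw $S_i\sim\text{Bernoulli}(p_i)$. For $j\ne i$, set

$$p_j'=p_j+(S_i-p_i)\,v_j\Big(\delta_{ij}-R_{ij}-\sum_{l\ne i}v_l\delta_{il}\,u_j^\top M_i^{-1}u_l\Big).\tag{7}$$

The numbers $\delta_{ij}$ are specified below and do not depend on $y$. Then apply the construction recursively to the other units, with probabilities $p'$. Since $\mathbb E[p_j'\mid i]=p_j$, the final vector has mean $p$.

By (6) and the formula $b_i=M_i^{-1}\sum_{j\neq i}v_jy_ju_j$, this step changes the conditional mean of $y^\top S$ by $(S_i-p_i)\xi_i$, where

$$\xi_i=e_i\Big(1+v_iR_{ii}+v_i\sum_{j\ne i}v_j\delta_{ij}R_{ij}\Big)+\sum_{j\ne i}v_j\delta_{ij}e_j.\tag{8}$$

It suffices to show that every $p_j'$ lies in $[0,1]$ and that

$$\sum_ip_i(1-p_i)\xi_i^2\le\lambda\sum_i\Delta_i.\tag{9}$$

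Indeed, induction on $n$, the law of total variance and the concavity of $\Phi_i$ then give

$$\operatorname{Var}(y^\top S)\le\frac1n\sum_i\big[p_i(1-p_i)\xi_i^2+\lambda\Phi_i(p)\big]\le\lambda\Phi(p).$$

**Case (a).** Take $\delta_{ij}=0$. Since $M_i\succeq I$, we have $|R_{ij}|\le\gamma$. The inequality $\gamma v(p)\le p$ follows from $\gamma(1-p^2)\le1$, and by symmetry $\gamma v(p)\le1-p$. So (7) stays in $[0,1]$. Also

$$p_i(1-p_i)=\frac{v_i}{1+\gamma v_i}\le\frac{v_i}{1+v_iR_{ii}},$$

which gives (9) term by term.

**Case (b).** Now $|R_{ij}|\le1+\eta$. Put $\mathcal J_i=\varnothing$ if $v_i\ge\eta$, and otherwise

$$\mathcal J_i=\{j\ne i:\ |R_{ij}|>1-\eta\}.$$

Take $\delta_{ij}=2\eta\operatorname{sgn}R_{ij}$ for $j\in\mathcal J_i$, and $\delta_{ij}=0$ otherwise. We first show that

$$\sum_{j\in\mathcal J_i}v_j\le9\eta\quad\text{for all }i,\qquad \sum_{i:\,j\in\mathcal J_i}v_i\le9\eta\quad\text{for all }j.\tag{10}$$

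Let $Q_{ij}=u_i^\top M^{-1}u_j=R_{ij}/(1+v_iR_{ii})$. Call $i$ and $j$ *close* if $|Q_{ij}|\ge1-3\eta$. This relation is symmetric, and it holds whenever $j\in\mathcal J_i$.

If $i$ is close to some unit, Cauchy–Schwarz gives $Q_{ii}\ge(1-3\eta)^2/(1+\eta)\ge1-7\eta$. Hence

$$\sum_jv_jQ_{ij}^2=u_i^\top(M^{-1}-M^{-2})u_i\le\|u_i\|^2-Q_{ii}\le8\eta .$$

The units close to $i$ therefore have total weight at most $8\eta/(1-3\eta)^2\le9\eta$. This proves (10).

Next we check that $|p_j'-p_j|\le v_j$, which keeps $p_j'$ in $[0,1]$.

- If $v_i\ge\eta$, then $|S_i-p_i|\le1-\eta$, and the bracket in (7) is at most $1+\eta$ in absolute value.
- If $v_i<\eta$, then $|\delta_{ij}-R_{ij}|\le1-\eta$. By (10), the sum over $l$ is at most $18\eta^2(1+\eta)\le\eta$ in absolute value.

Finally, write $\sqrt{p_i(1-p_i)}\,\xi_i=\alpha_i+\alpha_i'$, according to the two terms of (8). We have $p_i(1-p_i)=v_i(1-v_i)$, and

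$$(1-v_i)(1+v_iR_{ii})\le1+\eta v_i-v_i^2\le1+\frac{\eta^2}4,\qquad \Big|v_i\sum_{j\neq i}v_j\delta_{ij}R_{ij}\Big|\le19\eta^3 .$$

Thus $\alpha_i^2\le(1+\eta^2/4)(1+19\eta^3)^2\Delta_i\le(1+\eta^2)^2\Delta_i$. Cauchy–Schwarz and both parts of (10) give

$$\sum_i(\alpha_i')^2\le4\eta^2\cdot9\eta\sum_iv_i\sum_{j\in\mathcal J_i}v_je_j^2\le(18\eta^2)^2\sum_j\Delta_j .$$

The triangle inequality in $\mathbb R^n$ yields (9) with $\lambda=(1+19\eta^2)^2$. ∎

## D. The proof of Theorem 4.4

We have $m\hat\tau=\sum_iS_i(a_i\mu_i+t_i)$, with $\mathbb E[S_i\mid a]=f$ and $\mathbb Ea_i=0$. So the procedure is unbiased and has budget $m$.

Fix $\beta,\beta'$, taking $\beta'=0$ if $\gamma_2=0$. Put $r=\mu-X\beta$ and $r'=t-X\beta'$. For the first stage, Lemma 4.3(a) gives

$$\operatorname{Var}\big(\mathbb E[m\hat\tau\mid a]\big)=f^2\operatorname{Var}(a^\top\mu)\le\frac{f^2}{1-\psi}\|r\|^2+\frac{f^2}\psi\|\beta\|^2 .$$

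For the second stage, use $b=(\beta/\sqrt{\gamma_1},\beta'/\sqrt{\gamma_2})$ in the lemma, reading $0/0$ as $0$. Since $\mathbb E\sum_i(a_ir_i+r_i')^2=\|r\|^2+\|r'\|^2$, the law of total variance gives

$$\operatorname{Var}(m\hat\tau)\le\Big(\frac{f^2}{1-\psi}+\lambda v(f)\Big)\|r\|^2+\Big(\frac{f^2}\psi+\frac\lambda{\gamma_1}\Big)\|\beta\|^2+\lambda v(f)\|r'\|^2+\frac{\lambda\|\beta'\|^2}{\gamma_2}.\tag{11}$$

**Part (a).** Choose

$$\psi=\frac f{B_\mu},\qquad\gamma_1=\frac1{(1-f)B_\mu},\qquad\gamma_2=\frac1{B_t},$$

and use case (a) of the lemma with $\gamma=\gamma_1+\gamma_2\le1$. Put $\kappa=\gamma f(1-f)$. Then $\psi\le\kappa\le f(1-f)\le1/4$ and $v(f)=f(1-f)/(1-\kappa)$. The four coefficients in (11) are at most

$$\frac f{1-\kappa},\qquad B_\mu,\qquad\frac{f(1-f)}{1-\kappa},\qquad B_t .$$

Division by $m^2$ gives the claim, and $A_t\le1$ because $\kappa\le f$.

**Part (b).** Choose $\psi=1/4$, $\gamma_1=1+\eta$ and $\gamma_2=0$, and use case (b) of the lemma, in which $v(f)=f$. ∎

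## E. The proof of Theorem 5.1

Draw the potential outcomes from a centered Gaussian prior, independently of the seed. Let $U$ be a linear function of them. For a fixed set $O$ of unit–arm pairs, put

$$V(O)=\operatorname{Var}U-\operatorname{Var}(U\mid Y_O).$$

Now let $O$ be the random set that the procedure observes, and let $\mathcal F$ be generated by its seed and observations. Given the seed, the event $\{O=O_0\}$ is determined by $Y_{O_0}$. The posterior is therefore the usual Gaussian conditional law, and

$$\mathbb E\operatorname{Var}(U\mid\mathcal F)=\operatorname{Var}U-\mathbb EV(O),\qquad \mathbb E\big(\mathbb E[U\mid\mathcal F]\big)^2=\mathbb EV(O).\tag{12}$$

For an unbiased procedure, $\mathbb E[\tau U]=\mathbb E[\hat\tau U]=\mathbb E\big[\hat\tau\,\mathbb E[U\mid\mathcal F]\big]$. By Cauchy–Schwarz,

$$\mathbb E(\hat\tau-\tau)^2=\mathbb E\hat\tau^2-\mathbb E\tau^2\ \ge\ \frac{(\mathbb E[\tau U])^2}{\mathbb EV(O)}-\mathbb E\tau^2.\tag{13}$$

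**Part (i).** Take $X=I_n$. Let $\mu\sim\mathcal N(0,I)$ and $t\sim\mathcal N(0,\kappa I)$ be independent, and let $U=\sum_it_i$. Then

$$V(O)=\frac{|O|\kappa^2}{1+\kappa},\qquad\mathbb E[\tau U]=\kappa,\qquad\mathbb E\tau^2=\frac\kappa n .$$

Comparing (13) with the prior average of (2), and multiplying by $m$, gives

$$1+(1-f)\kappa\le\Big(\frac1{A_\mu}+\frac f{B_\mu}\Big)^{-1}+A_t\kappa .$$

Let $\kappa\to0$.

**Part (ii).** Form $J=\lfloor n/k\rfloor$ strata of size $k$, and let the columns of $X$ be their indicators. The remaining units have zero covariates and zero outcomes. Put $\nu=Jk/n$, so that $\nu\ge1-s/m$.

In stratum $j$, let $Y_i(a)=g_{j,a}$, where the $g_{j,a}$ are independent standard Gaussians. Take $U=\sum_j(g_{j,+1}-g_{j,-1})$, so that $\tau=kU/n$. Each observation reveals at most one of the $g_{j,a}$. Hence

$$V(O)\le|O|,\qquad\mathbb E[\tau U]=2\nu,\qquad\mathbb E\tau^2=\frac{2\nu s}m .$$

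By (13), the average risk is at least $\frac{2\nu}m(2\nu-s)$.

Within each stratum, $\mu$ and $t$ are constant, with variance $2$. Minimizing stratum by stratum, the prior average of the right side of (2) equals

$$\frac{2\nu}m\left[\Big(\frac1{A_\mu}+\frac s{B_\mu}\Big)^{-1}+\Big(\frac1{A_t}+\frac s{B_t}\Big)^{-1}\right].$$

The bracket is thus at least $2\nu-s\ge2-s-2s/m$.

**Part (iii).** We use the following form of the restricted isometry theorem (Baraniuk et al., 2008). There is an absolute constant $C$ such that, for $1\le k\le n$ and $d\ge Ck\log(en/k)$, some $n\times d$ matrix $X$ with entries $\pm d^{-1/2}$ satisfies

$$\|X^\top z\|^2\ge\tfrac12\|z\|^2$$

for every $z$ with at most $k$ nonzero entries.

Apply it with $k=\min(n,\lceil4m\rceil)$ and $d=\lceil5Cm\log(en/m)\rceil$. Let $\beta\sim\mathcal N(0,I/d)$ and $U\sim\mathcal N(0,\kappa)$ be independent, where $\kappa=1/(8dm)$. Set $\mu=X\beta$ and $t_i=U$ for all $i$. Then $\tau=U$.

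Suppose that $|O|\le k$. The doubled observations form the vector $X_O\beta+Ua_O$, and $X_O\beta$ has covariance at least $I/(2d)$. The posterior precision of $U$ is therefore at most $1/\kappa+2d|O|$, so

$$V(O)\le2d\kappa^2|O|=\frac{\kappa|O|}{4m}.$$

If $|O|>k$, then $|O|>4m$, and the same bound follows from $V(O)\le\kappa$.

Thus $\mathbb EV(O)\le\kappa/4$. By (12), every estimator, biased or not, has average risk at least $3\kappa/4$. The prior average of (2) is at most $B_\mu/m^2+A_t\kappa/m$. When $m\ge2A_t$, it follows that

$$B_\mu\ge\frac{m^2\kappa}4=\frac m{32d}\ge\frac c{\log(en/m)} .\qquad∎$$

**Remark 5.2.** Let the covariates and outcomes vanish outside a set of $n'$ units. If each unit is enrolled with probability at most $f$, then $n\hat\tau/n'$ estimates the average effect on that set with budget $m'=fn'$. It satisfies (2) with the same coefficients. For (ii), repeat the calculation with $n'=k$, so that $J=1$ and $\nu=1$. For (iii), take $n'=\lceil\max(1,2A_t)/f\rceil$.

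## F. The proofs of Corollaries 6.1 and 6.2

**Corollary 6.1.** For $f\le1/16$, Theorem 4.2 gives $A_\mu,A_t\le5$. Since $\log(1/(4f))\ge\frac12\log(1/f)$, it also gives $B_\mu\le29/\log(n/m)$. Theorem 5.1(iii) completes part (a). Part (b) combines Theorem 4.4(a), taken with $B_t=\infty$, and Theorem 5.1(i). ∎

**Corollary 6.2, lower bounds.** By Theorem 5.1(i), every limit has $A_\mu\ge1$. Fix $s>0$ and apply Theorem 5.1(ii) with $k=\lfloor s/f\rfloor$. Every limit satisfies

$$\Big(\frac1{A_\mu}+\frac s{B_\mu}\Big)^{-1}+\Big(\frac1{A_t}+\frac s{B_t}\Big)^{-1}\ge2-s.\tag{14}$$

If $B_\mu=0$, the first term vanishes. Letting $s\to0$ gives $A_t\ge2$.

For the quadruple $(A,B,A,\infty)$ with $0<B<1$, take $s=\sqrt B-B/A>0$. Then (14) becomes

$$A\ge2-2\sqrt B+\frac BA .$$

Solving this quadratic inequality gives the first lower bound in (a). Rearranging it instead gives $(A-1)(1+B/A)\ge(1-\sqrt B)^2$, and hence $A-1\ge(1-B)^2/8$.

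For $A_\mu=A_t=1$, (14) reads

$$\frac1{B_\mu+s}+\frac1{B_t+s}\le1 .$$

Letting $s\to0$ proves necessity in (b).

**Corollary 6.2, upper bounds.** Enlarging any coefficient preserves attainability. Theorem 4.4(a), with $B_\mu/(1-f)$ in place of $B_\mu$, proves sufficiency in (b). In particular $A^*(B)=1$ for $B\ge1$.

For $B<1$, run Algorithm 2 with probability $B$, tuned to the limit $(1,1,1,\infty)$. Otherwise run Algorithm 1, whose limit is $(1,0,2,\infty)$. The mixture is unbiased, and its risk is the corresponding average. It attains $(1,B,2-B,\infty)$ in the limit, so $A^*(B)\le2-B$.

If $1-B\ge1/200$, this already gives $A^*(B)-1\le200(1-B)^2$. Otherwise apply Theorem 4.4(b) with $\eta=2(1-B)\le1/100$. Then

$$\lambda\le1+39\eta^2=1+156(1-B)^2,\qquad\frac\lambda{1+\eta}\le1-\frac\eta2=B .$$

Hence $A^*(B)\le1+156(1-B)^2$ in this range. ∎
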